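\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rb}{\bar{r}}
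\newcommand{\rt}{\tilde{r}}
\newcommand{\T}{^{\top}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the Degrees of Freedom of Reduced-rank Estimators:\\
A Proof by One Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of the unbiased estimator of the degrees of
freedom of reduced rank regression found by Mukherjee, Chen, Wang and Zhu.
Earlier complete proofs first compute the divergence of the fitted values. They
then need a separate argument, by Hausdorff measure or by Gaussian smoothing, to
justify Stein's identity for a discontinuous estimator. We instead hold the
singular vectors fixed and integrate by parts in one singular value. The formula
is a logarithmic derivative of the Jacobian of the singular value decomposition,
and it is unbiased because that Jacobian vanishes when two singular values meet.
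The proof is self-contained and holds for every design matrix and in all
dimensions. It covers general singular value shrinkage with absolutely continuous
weights, with no monotonicity assumption, and it also gives the known bias of the
formula under hard thresholding.
\end{abstract}

\section{Introduction}

Multivariate linear regression relates $q$ responses to $p$ predictors, observed
on $n$ units, through the model
\begin{equation}\label{model}
\bY=\bX\bB+\bE .
\end{equation}
Here $\bX$ is a fixed $n\times p$ matrix of rank $r_x\ge1$, the $p\times q$ matrix
$\bB$ is unknown, and the entries of $\bE$ are independent $N(0,\sigma^2)$
variables. We assume no relation among $n$, $p$ and $q$. Reduced rank regression
\citep{Anderson1951,Izenman1975} fits \eqref{model} by least squares subject to
$\mathrm{rank}(\bB)\le r$, which amounts to keeping the $r$ largest singular
values of the unconstrained fit. Related methods threshold these singular values
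\citep{Bunea2011} or shrink them \citep{Chen2013}.

To tune such a method by $C_p$ or generalized cross-validation, one needs its
degrees of freedom. \citet{Mukherjee2012} gave an estimator of this quantity that
depends only on the singular values of the least squares fit. They obtained it by
differentiating the singular vectors with respect to each matrix entry and summing
the results. Equivalent divergence formulae are due to \citet{Candes2013} and
\citet{Yuan2016}; see also \citet{Deledalle2012}. Unbiased risk estimation for
equivariant estimators of a mean matrix goes back to \citet{Stein1973} and
\citet{Zidek1978}.

Computing the divergence does not establish unbiasedness, because the rank $r$ fit
is discontinuous where the $r$th and $(r+1)$th singular values agree.
\citet{Hansen2018} pointed this out and completed the proof. He takes the
divergence formula from the earlier papers, shows that the matrices with a tie form
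a set of Hausdorff codimension at least two, deduces weak differentiability, and
then uses truncation and the positivity of the divergence to reach Stein's
identity. \citet{Mazumder2020} gave a second proof, which combines a
differentiability theorem for matrix functions with Gaussian convolution and a
limiting argument. Recent work on smooth thresholding \citep{Yang2026} likewise
treats regularity and the divergence as two separate problems.

In this paper one calculation settles both. Its only ingredients are the Jacobian
of the singular value decomposition (SVD), which we derive as a product of
$1\times1$ and $2\times2$ determinants, and the fundamental theorem of calculus.
We need neither formulae for the derivatives of singular vectors nor weak
differentiability, and for reduced rank regression no approximation is involved.
The ingredients are not new. The Jacobian and its derivation are classical
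\citep{James1954,Edelman2005}. Integration by parts in ordered eigenvalues was used
by \citet{Sheena1995} to obtain the unbiased risk estimator for orthogonally
invariant estimators of a covariance matrix, and this is the closest precedent for
the method that we know. Our contribution is to apply that idea to a Gaussian
matrix with arbitrary mean, where it replaces both halves of the existing proofs.

Sections \ref{sec:df} and \ref{sec:class} recall the degrees of freedom and the
estimators. Section \ref{sec:reduce} passes to SVD coordinates, and Section
\ref{sec:main} states the main results. Section \ref{sec:exist} checks that the
estimator is also the pointwise divergence. Section \ref{sec:examples} treats soft
and hard thresholding, and Section \ref{sec:conclude} closes with some remarks.

\section{Degrees of freedom}\label{sec:df}

Write $\langle\bA,\bG\rangle=tr(\bA\T\bG)$, and let $\|\cdot\|_F$ be the
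corresponding norm. Following \citet{Efron2004}, the degrees of freedom of a square
integrable fit $\tilde\bY=(\tilde y_{ij})$ are
\begin{equation}\label{dfdef}
df(\tilde\bY)=\frac1{\sigma^2}\sum_{i,j}cov(\tilde y_{ij},y_{ij})
=\frac1{\sigma^2}\,\E\langle\tilde\bY,\bY-\bX\bB\rangle .
\end{equation}
The lemma of \citet{Stein1981} equates \eqref{dfdef} with the mean of the divergence
\begin{equation}\label{div}
\sum_{i,j}\frac{\partial\tilde y_{ij}}{\partial y_{ij}},
\end{equation}
provided that the fit is weakly differentiable with integrable derivatives.
Existence of the derivatives almost everywhere is not enough
\citep{Tibshirani2015,Hansen2018}. We do not use Stein's lemma, and work directly
from \eqref{dfdef}.

\section{A class of reduced rank estimators}\label{sec:class}

Put $\rb=\min(r_x,q)$ and $m=\max(r_x,q)$. Let the columns of
$\bP\in\R^{n\times r_x}$ be an orthonormal basis of the column space of $\bX$. The
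least squares fit and its SVD are
\[
\widehat\bY=\bP\bP\T\bY=\sum_{k=1}^{\rb}d_k\bw_k\bv_k\T,
\qquad d_1\ge\cdots\ge d_{\rb}\ge0 .
\]
By Proposition \ref{prop:jac} below, all these inequalities are strict with
probability one. \citet{Mukherjee2012} consider the fits
\begin{equation}\label{class}
\tilde\bY(\lambda)=\sum_{k=1}^{\rb}s_kd_k\bw_k\bv_k\T,
\qquad s_k=s_k(d_k,\lambda)\in[0,1],
\end{equation}
where $\lambda$ is a fixed tuning parameter. They also require
$s_1\ge\cdots\ge s_{\rb}$, which we shall not need. Reduced rank regression, denoted
by $\widehat\bY(r)$, has $s_k=1$ for $k\le r$ and $s_k=0$ for $k>r$.

\section{Degrees of freedom in singular value coordinates}\label{sec:reduce}

As in \citet{Mukherjee2012}, we first remove the design. The $r_x\times q$ matrix
$\bH=\bP\T\bY$ has mean $\bM=\bP\T\bX\bB$ and independent normal entries of variance
$\sigma^2$. Since $\widehat\bY=\bP\bH$, it has the SVD $\bH=\sum_kd_k\bu_k\bv_k\T$
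with $\bw_k=\bP\bu_k$. Therefore
$\langle\bw_k\bv_k\T,\bY-\bX\bB\rangle=\bu_k\T(\bH-\bM)\bv_k$, and \eqref{dfdef}
becomes
\begin{equation}\label{dfsvd}
df\{\tilde\bY(\lambda)\}=\frac1{\sigma^2}\sum_{k=1}^{\rb}\E\{s_kd_k(d_k-\mu_k)\},
\qquad \mu_k=\bu_k\T\bM\bv_k .
\end{equation}
Transposing $\bH$ and $\bM$ changes neither $d_k$ nor $\mu_k$, so we may take both
matrices to be $m\times\rb$.

The number $\mu_k$ depends on the data only through the singular vectors. When these
are held fixed, each term of \eqref{dfsvd} looks like one side of the univariate
Stein identity. To exploit this we need the joint density of the singular values and
vectors. Let
\begin{align*}
\cK&=\{(\bU,\bV)\in\R^{m\times\rb}\times\R^{\rb\times\rb}:\ \bU\T\bU=\bV\T\bV=\bI\},\\
\cC&=\{\bd\in\R^{\rb}:\ d_1>\cdots>d_{\rb}>0\},
\end{align*}
write $\bD=\diag(\bd)$, and define the polynomial
\begin{equation}\label{J}
J(\bd)=\prod_{k}d_k^{\,m-\rb}\prod_{k<l}(d_k^2-d_l^2).
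\end{equation}
The following fact is classical \citep{James1954,Edelman2005}. Its short proof is
included in the Appendix.

\begin{prop}\label{prop:jac}
The set $\cS$ of $m\times\rb$ matrices with distinct positive singular values has a
Lebesgue null complement. There is a finite measure $\nu$ on $\cK$ such that, for
every nonnegative measurable or integrable function $g$,
\[
\int_{\R^{m\times\rb}}g(\bH)\dd\bH=\int_{\cK}\int_{\cC}g(\bU\bD\bV\T)\,J(\bd)\dd\bd\dd\nu .
\]
\end{prop}

Expectations are thus integrals over $\cK\times\cC$ against $J\varphi$, where
$\varphi$ is the normal density of $\bH$ evaluated at $\bU\bD\bV\T$. Expanding
$\|\bU\bD\bV\T-\bM\|_F^2$ gives
\begin{equation}\label{phi}
\varphi=\mathrm{const}\cdot\exp\Big\{-\frac1{2\sigma^2}\sum_{k=1}^{\rb}(d_k^2-2\mu_kd_k)\Big\},
\qquad |\mu_k|\le\|\bM\|_F .
\end{equation}

\section{The unbiased estimator}\label{sec:main}

We begin with an identity for a single singular value. The proofs of the three
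theorems in this section are in the Appendix. Logarithmic differentiation of
\eqref{J} gives
\begin{equation}\label{ck}
c_k:=\frac1J\,\frac{\partial(d_kJ)}{\partial d_k}
=1+m-\rb+\sum_{l\ne k}\frac{2d_k^2}{d_k^2-d_l^2}
=m+\sum_{l\ne k}\frac{d_k^2+d_l^2}{d_k^2-d_l^2}.
\end{equation}

\begin{thm}\label{th:ibp}
Fix $k$. Let $s$ be a bounded measurable function on $\cC$ that is locally absolutely
continuous in $d_k$ when the other coordinates are fixed. Write
$s'=\partial s/\partial d_k$, and suppose that $\E|d_ks'|<\infty$. Then
$\E|c_k|<\infty$ and
\[
\frac1{\sigma^2}\,\E\{s\,d_k(d_k-\mu_k)\}=\E(s\,c_k+d_ks').
\]
\end{thm}

This is an integration by parts over $d_{k+1}<d_k<d_{k-1}$. No boundary terms appear,
because $d_kJ$ vanishes at the finite endpoints. With $s=1$, the theorem says that
$c_k$ is unbiased for the degrees of freedom of the $k$th layer $d_k\bw_k\bv_k\T$.
Adding up the layers gives the two main results of \citet{Mukherjee2012}.

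\begin{thm}\label{th:df1}
For every $\bX$, $\bB$, $\sigma>0$ and $1\le r\le\rb$, the statistic
\[
\widehat{df}(r)=\max(r_x,q)\,r+\sum_{k=1}^{r}\sum_{l=r+1}^{\rb}\frac{d_k^2+d_l^2}{d_k^2-d_l^2}
\]
is integrable and has mean $df\{\widehat\bY(r)\}$. For $r=\rb$ the sum is empty and
$\widehat{df}(\rb)=r_xq$.
\end{thm}

\begin{thm}\label{th:df2}
Let each weight $s_k(\cdot,\lambda)$ in \eqref{class} be locally absolutely continuous
on $(0,\infty)$, with derivative $s_k'$. Suppose that $T=\sum_kd_ks_k'$ has an
expectation, in the sense that its positive or its negative part has finite mean. Put
$\rt=\max\{k:s_k>0\}$, with $\rt=0$ if all weights vanish. Then
\begin{equation}\label{dftilde}
\widetilde{df}(\lambda)=\max(r_x,q)\sum_{k=1}^{\rt}s_k
+\sum_{k=1}^{\rt}\sum_{l=\rt+1}^{\rb}\frac{s_k(d_k^2+d_l^2)}{d_k^2-d_l^2}
+\sum_{\substack{k,l=1\\ k\ne l}}^{\rt}\frac{d_k^2(s_k-s_l)}{d_k^2-d_l^2}
+\sum_{k=1}^{\rt}d_ks_k'
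\end{equation}
is integrable and has mean $df\{\tilde\bY(\lambda)\}$. The second term is absent when
$\rt=\rb$.
\end{thm}

The original statement of Theorem \ref{th:df2} uses $s_k'$ without specifying the
regularity of the weights, so the two hypotheses deserve comment. The condition on $T$
holds exactly when the mean of \eqref{dftilde} is defined, since the proof shows that
$\widetilde{df}(\lambda)-T$ is always integrable. It is automatic if every $s_k$, or
more generally every $d_ks_k$, is nondecreasing in $d_k$, for then $T\ge-\rb$.

Absolute continuity cannot be weakened to differentiability almost everywhere, as the
conclusion is then false (Section \ref{sec:hard}). On the other hand, weights that are
differentiable everywhere are covered whenever \eqref{dftilde} is integrable. Indeed,
$\bd$ has a continuous positive density on $\cC$, so $T$ is then Lebesgue integrable on
compact boxes in $\cC$. By Fubini's theorem each $s_k'$ is locally integrable, and an
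everywhere differentiable function with locally integrable derivative is locally
absolutely continuous \citep[Theorem 7.21]{Rudin1987}.

For the class \eqref{class}, Theorem \ref{th:df2} also dispenses with the continuous
differentiability, ordering and monotonicity assumed in \citet[Theorem 2]{Hansen2018}.

\section{Existence and value of the divergence}\label{sec:exist}

\citet{Mukherjee2012} also identify their formulae with the divergence \eqref{div}. Our
proof of unbiasedness does not use this fact, but the same coordinates give it at once.

\begin{thm}\label{th:div}
Suppose that $d_1>\cdots>d_{\rb}>0$ and that each $s_k(\cdot,\lambda)$ is differentiable
at $d_k$. Then $\tilde\bY(\lambda)$ is differentiable at $\bY$, and its divergence is
$\widetilde{df}(\lambda)$. In particular, the divergence of $\widehat\bY(r)$ is
$\widehat{df}(r)$.
\end{thm}

\begin{proof}
Let $F(\bH)=\sum_ks_kd_k\bu_k\bv_k\T$. Up to the transposition made in Section
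\ref{sec:reduce}, $\tilde\bY(\lambda)=\bP F(\bP\T\bY)$. Since $\bP\T\bP=\bI$, it suffices
to find the divergence of $F$.

Let $\theta$ be local coordinates on $\cK$. By the proof of Proposition \ref{prop:jac},
the map $(\theta,\bd)\mapsto\bU\bD\bV\T$ has absolute Jacobian
$\omega=a(\theta)J(\bd)>0$, so $x=(\theta,\bd)$ is a smooth coordinate system near $\bH$.
As $\partial\bH/\partial d_k=\bu_k\bv_k\T$, the vector field $F$ has component $s_kd_k$
along $d_k$ and zero components along $\theta$. It is therefore differentiable at $\bH$.
The usual expression $\omega^{-1}\sum_i\partial(\omega F^i)/\partial x^i$ for the
divergence in curvilinear coordinates gives
\[
\frac1J\sum_k\frac{\partial(s_kd_kJ)}{\partial d_k}=\sum_k(s_kc_k+d_ks_k').
\]
This equals $\widetilde{df}(\lambda)$ by the algebraic identity \eqref{short} in the
Appendix.
\end{proof}

This computation follows the familiar one for the radial part of the Laplacian under a
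group action \citep[Chapter II]{Helgason1984}.

\section{Examples}\label{sec:examples}

\subsection{Soft thresholding}

Let $s_k=(1-\lambda d_k^{-\gamma-1})_+$ with $\lambda>0$ and $\gamma\ge0$. This is soft
thresholding when $\gamma=0$, and the adaptive nuclear norm estimator of \citet{Chen2013}
in general. The weights are Lipschitz and $0\le d_ks_k'\le\gamma+1$, so \eqref{dftilde}
is unbiased.

\subsection{Hard thresholding}\label{sec:hard}

Let $s_k=1$ if $d_k>\lambda$ and $s_k=0$ otherwise, where $\lambda>0$. Then $s_k'=0$
almost surely. Integrate identity \eqref{key} of the Appendix, with $s=1$, over the part
of $\cK\times\cC$ where $d_k>\lambda$. Whenever $d_{k+1}<\lambda<d_{k-1}$, the lower
endpoint $d_k=\lambda$ now contributes $-\lambda J\varphi$. Summing over $k$ and using
\eqref{dfsvd} and \eqref{short}, we obtain
\[
df\{\tilde\bY(\lambda)\}=\E\,\widetilde{df}(\lambda)+\lambda\sum_{k=1}^{\rb}p_k(\lambda).
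\]
Here $p_k(\lambda)>0$ is the density of $d_k$ at $\lambda$, that is, the integral of
$J\varphi$ over all the other variables. So \eqref{dftilde} is biased downwards for this
member of the class \eqref{class}. \citet{Hansen2018} exhibited the bias by simulation,
and \citet[Corollary 3]{Mazumder2020} found its value by a limiting argument.

\section{Concluding remarks}\label{sec:conclude}

The polynomial $J$ accounts for every part of the theorem of \citet{Mukherjee2012}. Its
logarithmic derivative gives the formula. Its factors $d_k^2-d_l^2$ cancel the poles of
that formula, which gives integrability. Its zeros remove the boundary terms, which gives
unbiasedness. This also explains why a fixed rank and a fixed threshold behave
differently: the first fit jumps only where $J=0$, while the second jumps where $J>0$.
Theorem \ref{th:ibp} allows a weight to depend on all the singular values, so it applies
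to data-dependent shrinkage rules that meet its hypotheses. The method does require the
fit to keep the singular vectors of $\widehat\bY$, and it does not cover nuclear norm
penalization of $\bB$ under a general design.

\begin{thebibliography}{99}

\bibitem[Anderson(1951)]{Anderson1951}
Anderson, T. W. (1951), ``Estimating linear restrictions on regression coefficients for
multivariate normal distributions,'' \emph{Annals of Mathematical Statistics}, 22, 327--351.

\bibitem[Bunea et~al.(2011)]{Bunea2011}
Bunea, F., She, Y., and Wegkamp, M. H. (2011), ``Optimal selection of reduced rank
estimators of high-dimensional matrices,'' \emph{Annals of Statistics}, 39, 1282--1309.

\bibitem[Cand\`es et~al.(2013)]{Candes2013}
Cand\`es, E. J., Sing-Long, C. A., and Trzasko, J. D. (2013), ``Unbiased risk estimates
for singular value thresholding and spectral estimators,'' \emph{IEEE Transactions on
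Signal Processing}, 61, 4643--4657.

\bibitem[Chen et~al.(2013)]{Chen2013}
Chen, K., Dong, H., and Chan, K.-S. (2013), ``Reduced rank regression via adaptive nuclear
norm penalization,'' \emph{Biometrika}, 100, 901--920.

\bibitem[Deledalle et~al.(2012)]{Deledalle2012}
Deledalle, C.-A., Vaiter, S., Peyr\'e, G., Fadili, J., and Dossal, C. (2012), ``Risk
estimation for matrix recovery with spectral regularization,'' arXiv:1205.1482.

\bibitem[Edelman and Rao(2005)]{Edelman2005}
Edelman, A. and Rao, N. R. (2005), ``Random matrix theory,'' \emph{Acta Numerica}, 14,
233--297.

\bibitem[Efron(2004)]{Efron2004}
Efron, B. (2004), ``The estimation of prediction error: covariance penalties and
cross-validation,'' \emph{Journal of the American Statistical Association}, 99, 619--632.

\bibitem[Hansen(2018)]{Hansen2018}
Hansen, N. R. (2018), ``On Stein's unbiased risk estimate for reduced rank estimators,''
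\emph{Statistics and Probability Letters}, 135, 76--82. Numbering as in arXiv:1708.09657.

\bibitem[Helgason(1984)]{Helgason1984}
Helgason, S. (1984), \emph{Groups and Geometric Analysis}, Academic Press.

\bibitem[Izenman(1975)]{Izenman1975}
Izenman, A. J. (1975), ``Reduced-rank regression for the multivariate linear model,''
\emph{Journal of Multivariate Analysis}, 5, 248--264.

\bibitem[James(1954)]{James1954}
James, A. T. (1954), ``Normal multivariate analysis and the orthogonal group,''
\emph{Annals of Mathematical Statistics}, 25, 40--75.

\bibitem[Mazumder and Weng(2020)]{Mazumder2020}
Mazumder, R. and Weng, H. (2020), ``Computing the degrees of freedom of rank-regularized
estimators and cousins,'' \emph{Electronic Journal of Statistics}, 14, 1348--1385.
Numbering as in arXiv:1909.10143.

\bibitem[Mukherjee et~al.(2012)]{Mukherjee2012}
Mukherjee, A., Chen, K., Wang, N., and Zhu, J. (2012), ``On the degrees of freedom of
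reduced-rank estimators in multivariate regression,'' arXiv:1210.2464. Published in
\emph{Biometrika} (2015), 102, 457--477.

\bibitem[Rudin(1987)]{Rudin1987}
Rudin, W. (1987), \emph{Real and Complex Analysis}, 3rd ed., McGraw-Hill.

\bibitem[Sheena(1995)]{Sheena1995}
Sheena, Y. (1995), ``Unbiased estimator of risk for an orthogonally invariant estimator of
a covariance matrix,'' \emph{Journal of the Japan Statistical Society}, 25, 35--48.

\bibitem[Stein(1973)]{Stein1973}
Stein, C. (1973), ``Estimation of the mean of a multivariate normal distribution,'' in
\emph{Proceedings of the Prague Symposium on Asymptotic Statistics}, 345--381.

\bibitem[Stein(1981)]{Stein1981}
Stein, C. (1981), ``Estimation of the mean of a multivariate normal distribution,''
\emph{Annals of Statistics}, 9, 1135--1151.

\bibitem[Tibshirani(2015)]{Tibshirani2015}
Tibshirani, R. J. (2015), ``Degrees of freedom and model search,'' \emph{Statistica
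Sinica}, 25, 1265--1296.

\bibitem[Yang et~al.(2026)]{Yang2026}
Yang, G., Wang, Z., and Yang, G. (2026), ``Smooth hard-thresholding for singular values
with Stein's unbiased risk estimate,'' arXiv:2606.06632.

\bibitem[Yuan(2016)]{Yuan2016}
Yuan, M. (2016), ``Degrees of freedom in low rank matrix estimation,'' \emph{Science China
Mathematics}, 59, 2485--2502.

\bibitem[Zidek(1978)]{Zidek1978}
Zidek, J. (1978), ``Deriving unbiased risk estimators of multinormal mean and regression
coefficient estimators using zonal polynomials,'' \emph{Annals of Statistics}, 6, 769--782.

\end{thebibliography}

\appendix
\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:jac}}

Give the compact manifold $\cK$ the volume induced by the Frobenius inner product, and let
$\Phi(\bU,\bV,\bd)=\bU\bD\bV\T$ on $\cK\times\R^{\rb}$. For orthogonal $\bO_1$ and $\bO_2$,
the isometry $(\bU,\bV)\mapsto(\bO_1\bU,\bO_2\bV)$ changes $\Phi$ by the isometry
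$\bH\mapsto\bO_1\bH\bO_2\T$. The absolute Jacobian of $\Phi$ may therefore be computed at
$\bU=\binom{\bI}{\mathbf 0}$, $\bV=\bI$.

A tangent vector there moves $\bU$ by $\binom{\bA}{\bC}$, $\bV$ by $\bG$ and $\bd$ by
$\delta$, where $\bA$ and $\bG$ are skew-symmetric and $\bC$ and $\delta$ are arbitrary. By
the product rule it moves $\Phi$ by
\[
\begin{pmatrix}\bA\bD-\bD\bG+\diag(\delta)\\ \bC\bD\end{pmatrix}.
\]
This linear map is square and block diagonal. Its blocks are
\[
\delta_k\mapsto\delta_k,\qquad C_{ik}\mapsto d_kC_{ik},\qquad
\begin{pmatrix}A_{kl}\\ G_{kl}\end{pmatrix}\mapsto
\begin{pmatrix}d_l&-d_k\\ -d_k&d_l\end{pmatrix}
\begin{pmatrix}A_{kl}\\ G_{kl}\end{pmatrix}\quad(k<l),
\]
where the last block gives the entries $(k,l)$ and $(l,k)$. Multiplying the determinants,
we find that the absolute Jacobian is $\kappa|J(\bd)|$ for a constant $\kappa>0$.

Every matrix has an SVD, so the complement of $\cS$ lies in $\Phi(\cK\times\partial\cC)$.
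This set is null, being the image of a null set under a smooth map between manifolds of
equal dimension. On $\cS$ the SVD is unique up to the signs of the pairs $(\bu_k,\bv_k)$, so
$\Phi$ maps $\cK\times\cC$ onto $\cS$ exactly $2^{\rb}$ to one. The change of variables
theorem gives the formula, with $\nu$ equal to $2^{-\rb}\kappa$ times the volume on $\cK$.
\qed

\subsection*{Proof of Theorem \ref{th:ibp}}

Fix $\bU$, $\bV$ and the $d_l$ with $l\ne k$. Then $\mu_k$ is fixed, and $d_k$ ranges over
$(d_{k+1},d_{k-1})$, where $d_0=\infty$ and $d_{\rb+1}=0$. By \eqref{phi} and \eqref{ck}, for
almost every $d_k$,
\begin{equation}\label{key}
\frac{\partial}{\partial d_k}\big(s\cdot d_kJ\cdot\varphi\big)
=\Big\{d_ks'+s\,c_k-\frac{s\,d_k(d_k-\mu_k)}{\sigma^2}\Big\}J\varphi .
\end{equation}
Each of the three terms on the right is integrable over $\cK\times\cC$. For the first this is
the hypothesis. The other two are bounded by a polynomial in $\bd$ times $\varphi$, because
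$c_kJ=\partial(d_kJ)/\partial d_k$ is a polynomial, and by \eqref{phi} the function $\varphi$
has Gaussian decay in $\bd$, uniformly on $\cK$. The same bound gives $\E|c_k|<\infty$.

The function $s\,d_kJ\varphi$ is locally absolutely continuous in $d_k$ and tends to zero at
both ends of the interval: $d_kJ$ vanishes at a finite endpoint, and $\varphi$ has Gaussian
decay at infinity. Hence the integral of \eqref{key} over $d_k$ is zero for almost every value
of the other variables. Integrating over those variables proves the theorem. \qed

\subsection*{Proof of Theorem \ref{th:df1}}

By \eqref{dfsvd} and Theorem \ref{th:ibp} with $s=1$, we have
$df\{\widehat\bY(r)\}=\E(c_1+\cdots+c_r)$. Substitute the last expression in \eqref{ck}. The
terms with $k,l\le r$ cancel in pairs, leaving $c_1+\cdots+c_r=\widehat{df}(r)$. \qed

\subsection*{Proof of Theorem \ref{th:df2}}

We first check that, at every $\bd\in\cC$ where the derivatives $s_k'$ exist,
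\begin{equation}\label{short}
\widetilde{df}(\lambda)=\sum_{k=1}^{\rb}(s_kc_k+d_ks_k').
\end{equation}
For $k>\rt$ we have $s_k=0$, and also $s_k'=0$ because $s_k$ is at its minimum. After
substituting \eqref{ck}, it remains to compare the terms indexed by $(k,l)$ and $(l,k)$ with
$k<l\le\rt$. On both sides these two terms add up to $(s_k-s_l)(d_k^2+d_l^2)/(d_k^2-d_l^2)$.

If every $d_ks_k'$ is integrable, apply Theorem \ref{th:ibp} with $s=s_k$ and sum over $k$. By
\eqref{dfsvd} and \eqref{short}, this proves the theorem.

Suppose now only that $T$ has an expectation. By \eqref{dfsvd} and \eqref{short}, we must show
that $\E T=\E Z$, where $Z=\sum_ks_k\{\sigma^{-2}d_k(d_k-\mu_k)-c_k\}$ is integrable. Let
$\chi_N=\prod_l(1-|\log d_l|/N)_+$. Then $0\le\chi_N\uparrow1$ as $N\to\infty$, and
$|d_k\,\partial\chi_N/\partial d_k|\le1/N$ almost everywhere. Moreover $\chi_N$ vanishes outside
$[e^{-N},e^N]^{\rb}$, where $s_k'$ is Lebesgue integrable and $J\varphi$ is bounded. So Theorem
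\ref{th:ibp} applies to $s=\chi_Ns_k$, and summing over $k$ gives
\[
|\E(\chi_NZ)-\E(\chi_NT)|\le\rb/N .
\]
The first expectation tends to $\E Z$ by dominated convergence. The second tends to $\E T$ by
monotone convergence, applied to the positive and negative parts of $T$. Thus $\E T=\E Z$, which
is finite. \qed

\end{document}
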